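# Modified 2-regular mappings: a short proof of tangency at singularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Bednarczuk and Tretyakov showed that if a $C^3$ mapping between Banach spaces is modified 2-regular at a zero along $h_1,\dots,h_q$, and these vectors satisfy certain kernel conditions, then $h_1$ is tangent to the null set. We give a short, self-contained proof of this theorem and of its error estimate. A single Taylor expansion shows that a rescaling of the mapping converges to the modified 2-factor operator, which reduces the problem to the regular case. The same expansion yields the associated multiplier rule. An example shows that the extension stated for mappings of higher order $p$ fails for $p=3$.

**Keywords** Tangent cone · Degenerate mapping · Modified 2-regularity · Rescaling · Optimality conditions

**Mathematics Subject Classification** 46N10 · 47J07 · 90C30

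## 1 Introduction

Necessary optimality conditions for the problem
$$\min\ \varphi(x)\quad\text{subject to}\quad F(x)=0$$
depend on finding feasible points near a solution $x^*$. Here $F:X\to Y$ is a smooth mapping between real Banach spaces. We write $M(x^*)=\{x\in X\mid F(x)=0\}$. The tangent cone $TM(x^*)$ consists of the vectors $h$ for which $M(x^*)$ contains points $x^*+th+o(t)$ for all small $t>0$.

If $F'(x^*)$ is onto, then $TM(x^*)=\operatorname{Ker}F'(x^*)$ (Lyusternik 1934). Otherwise one turns to higher derivatives, as in Tretyakov (1984) and Avakov (1985); see the survey by Bednarczuk et al. (2025). The main theorem of Bednarczuk and Tretyakov (2017, Theorem 3.5) reaches directions $h_1$ along which even 2-regularity fails. It uses auxiliary vectors $h_2,\dots,h_q$ to supply the missing part of the range.

The original proof is the only one known to us. It forms a multivalued mapping on a shrinking ball from the right inverse of a parameter-dependent operator. It then estimates separately the displacement of the centre and the Lipschitz constant in the Hausdorff distance, and invokes a multivalued contraction principle. The argument is written for $F'(x^*)=0$, and the final error estimate is left to the reader.

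We keep the approximating curve and the weights of that proof, and replace the rest by one formula. After rescaling, $F$ becomes
$$G_t(u)=\Psi u+o(1)\qquad\text{in the $C^1$ norm on the unit ball},$$
where $\Psi$ is a fixed surjective linear operator. The iteration of Lyusternik (1934) and Graves (1950), which we include, then gives a zero of $G_t$. The proof covers $F'(x^*)\ne0$ and the error estimate. It uses only Taylor's formula, the mean value inequality and the open mapping theorem.

Rescaling a singular equation into a regular one is a classical idea; see the blowing-up argument of Buchner et al. (1983). Roubal (2026) rescales the components of $F$ along a single $p$-regular direction, with $Y$ finite-dimensional. Stiefenhofer (2019, 2023) blows up sufficiently smooth mappings along approximate solution curves, assuming that certain kernels are complemented in $X$. Our contribution is a choice of scale at which the hypotheses of Bednarczuk and Tretyakov leave only the linear term $\Psi u$. No splitting of $X$ is needed.

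## 2 Elements of modified 2-regularity

We recall the construction of Bednarczuk and Tretyakov (2017). Their $F_1$, $F_{2,k}$ and $\Psi_q^2$ are our $F_0$, $F_k$ and $\Psi$.

Let $F\in C^3(X)$, $F(x^*)=0$, and fix nonzero vectors $h_1,\dots,h_q\in X$. Put $Y_0=\operatorname{cl}\operatorname{Im}F'(x^*)$. For $k=1,\dots,q$, let $Z_k$ be a closed complement of $Y_0\oplus\dots\oplus Y_{k-1}$, assumed to exist, and let $\Pi_k$ be the corresponding projection onto $Z_k$. Put
$$Y_k=\operatorname{cl}\operatorname{Im}\Pi_kF''(x^*)[h_k,\cdot\,]\quad(k<q),\qquad Y_q=Z_q.$$
Then
$$Y=Y_0\oplus Y_1\oplus\dots\oplus Y_q. \tag{2.1}$$
Denote by $P_0,\dots,P_q$ the bounded projections associated with (2.1), and set
$$F_k=P_kF,\qquad A=F'(x^*),\qquad B_k=F_k''(x^*).$$
By construction, $A$ takes values in $Y_0$, and $F''(x^*)[h_i,\cdot\,]$ takes values in $Y_0\oplus\dots\oplus Y_i$. Hence, for $k=1,\dots,q$,
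$$F_0'(x^*)=A,\qquad F_k'(x^*)=0,\qquad B_k[h_i,\cdot\,]=0\ \text{ if } i<k. \tag{2.2}$$

**Definition 2.1** The *modified 2-factor operator* $\Psi\in\mathcal L(X,Y)$ is given by
$$\Psi u=Au+\sum_{k=1}^qB_k[h_k,u].$$
When $\Psi$ is onto, $F$ is called *modified 2-regular at $x^*$ along $h_1,\dots,h_q$*.

**Example 2.2** (Bednarczuk and Tretyakov 2017) Let $F(x)=(x_1x_2-x_3^2,\ x_3x_4)$ on $\mathbb R^4$, with $x^*=0$, $h_1=e_1$ and $h_2=e_3$. The operator $F''(0)[h_1,u]=(u_2,0)$ is not onto. We have $Y_0=\{0\}$ and may take the coordinate axes as $Y_1,Y_2$. Then $\Psi u=(u_2,u_4)$ is onto.

## 3 Rescaling and description of tangent directions

### 3.1 Case $p=2$

For $0<t<1$ and $k=1,\dots,q$ put
$$\gamma=\frac1{2q},\qquad t_k=t^{1+(k-1)\gamma},\qquad h(t)=\sum_{i=1}^qt_ih_i,\qquad x_t=x^*+h(t).$$

**Theorem 3.1** *Let $X,Y$ be Banach spaces and let $F:X\to Y$ be of class $C^3$, with $F(x^*)=0$. Suppose that $F$ is modified 2-regular at $x^*$ along $h_1,\dots,h_q$ and that, for $k=1,\dots,q$,*
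$$Ah_k=0,\qquad B_k[h_i,h_j]=0\quad\text{whenever } i,j\ge k \text{ and } i+j\le q+k. \tag{3.1}$$
*Then $h_1\in TM(x^*)$. For every sufficiently small $t>0$ there is $\omega(t)\in X$ such that $F(x_t+\omega(t))=0$, $\|\omega(t)\|=o(t^{1+(q-1)\gamma})$ and*
$$\|\omega(t)\|\le c\Big(\|F_0(x_t)\|+\sum_{k=1}^q\|F_k(x_t)\|^{\frac1{2+(k-1)\gamma}}\Big). \tag{3.2}$$
*Moreover,*
$$\|\omega(t)\|\le c\Big(\|F_0(x_t)\|+\sum_{k=1}^q\frac{\|F_k(x_t)\|}{t_k}\Big)\le c'\,t^{3/2}. \tag{3.3}$$
*The constants $c,c'$ do not depend on $t$.*

Apart from (3.3), this is Theorem 3.5 of Bednarczuk and Tretyakov (2017), with the kernel conditions reindexed. For $A=0$, the first inequality in (3.3) is implicit in their proof.

**Example 3.2** (Continuation of Example 2.2) Here $B_1[h_1,h_1]=B_1[h_1,h_2]=B_2[h_2,h_2]=0$, so (3.1) holds, and $x_t=(t,0,t^{5/4},0)$. If $F(x_t+\omega)=0$ and $\omega=o(t^{5/4})$, then
$$\omega_2=\frac{(t^{5/4}+\omega_3)^2}{t+\omega_1}\sim t^{3/2}.$$
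Thus the exponent $3/2$ in (3.3) cannot be increased in general.

We use the following classical fact about regular equations.

**Lemma 3.3** (Lyusternik 1934; Graves 1950) *For every surjective $\Psi\in\mathcal L(X,Y)$ there is $K>0$ with the following property. If $G:X\to Y$ is of class $C^1$ and*
$$\|G(0)\|\le\frac1{2K},\qquad \|G'(u)-\Psi\|\le\frac1{2K}\quad\text{for }\|u\|\le1,$$
*then $G$ has a zero $u$ with $\|u\|\le2K\|G(0)\|$.*

*Proof* By the open mapping theorem, choose $K$ so that every $y\in Y$ has a preimage under $\Psi$ of norm at most $K\|y\|$. Put $u_0=0$ and $u_{n+1}=u_n-d_n$, where $\Psi d_n=G(u_n)$ and $\|d_n\|\le K\|G(u_n)\|$. If $\|G(u_j)\|\le2^{-j}\|G(0)\|$ for $j\le n$, then $u_n$ and $u_{n+1}$ have norm at most $2K\|G(0)\|\le1$. The mean value inequality gives
$$\|G(u_{n+1})\|=\|(G-\Psi)(u_{n+1})-(G-\Psi)(u_n)\|\le\frac{\|d_n\|}{2K}\le\frac12\|G(u_n)\|.$$
By induction, $G(u_n)\to0$ and $\sum\|d_n\|\le2K\|G(0)\|$. So $u_n$ converges to the required zero. □

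*Proof of Theorem 3.1* Put $\tau=t^{3/2}=t^{1+q\gamma}$ and let $r=t^{1+(q-1/2)\gamma}$ be the geometric mean of $t_q$ and $\tau$. Since $t_k\tau=t^{2+(q+k-1)\gamma}$, comparison of exponents gives
$$t_it_j\le t_k\tau\ \ (i+j>q+k),\qquad t_ir\le t_k\tau\ \ (i>k),\qquad t^3\le r^2\le t_k\tau. \tag{3.4}$$
Let $u$ range over any fixed ball of $X$. We write $O(\delta)$ for a term which, *together with its derivative in $u$*, has norm at most $C\delta$, with $C$ independent of $u$ and of small $t$.

By (2.2) and Taylor's formula,
$$F_0(x^*+\xi)=A\xi+R_0(\xi),\qquad F_k(x^*+\xi)=\tfrac12B_k[\xi,\xi]+R_k(\xi)\quad(k\ge1).$$
The remainders vanish at $0$, and $\|R_0'(\xi)\|\le C\|\xi\|$ and $\|R_k'(\xi)\|\le C\|\xi\|^2$ for small $\xi$. Substitute $\xi=h(t)+ru=O(t)$. Since $Ah(t)=0$, we obtain
$$F_0(x_t+ru)=rAu+O(t^2),$$
$$F_k(x_t+ru)=\frac12\sum_{i,j}t_it_jB_k[h_i,h_j]+r\sum_it_iB_k[h_i,u]+\frac{r^2}2B_k[u,u]+O(t^3).$$
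By (2.2) and (3.1), only terms with $i+j>q+k$ remain in the first sum, and only terms with $i\ge k$ in the second. Hence (3.4) gives
$$F_0(x_t+ru)=rAu+O(\tau),\qquad \frac{F_k(x_t+ru)}{t_k}=rB_k[h_k,u]+O(\tau). \tag{3.5}$$
Adding these relations and dividing by $r$, we get
$$G_t(u):=\frac1r\Big(F_0(x_t+ru)+\sum_{k=1}^q\frac{F_k(x_t+ru)}{t_k}\Big)=\Psi u+O(t^{\gamma/2}). \tag{3.6}$$

For small $t$, Lemma 3.3 therefore gives a zero $u_t$ of $G_t$ with $\|u_t\|\le2K\|G_t(0)\|$. Put $\omega(t)=ru_t$. Since the sum (2.1) is direct, $F(x_t+\omega(t))=0$. The bound on $u_t$ and (3.5) at $u=0$ give (3.3) with $c=2K$. In particular $\|\omega(t)\|=o(t_q)$, so $x_t+\omega(t)=x^*+th_1+o(t)$ and $h_1\in TM(x^*)$.

Finally, fix $k\ge1$ and put $m=2+(k-1)\gamma$ and $\rho=\|F_k(x_t)\|^{1/m}$. By (3.5), $\rho^m\le Ct_k\tau\le t_kt=t^m$ for small $t$. Thus
$$\frac{\|F_k(x_t)\|}{t_k}=\rho\Big(\frac\rho t\Big)^{m-1}\le\rho,$$
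and (3.2) follows from (3.3). □

### 3.2 Case $p=3$

Theorem 3.11 of Bednarczuk and Tretyakov (2017) states a higher-order analogue, with the proof omitted. For $p=3$ it concerns $F\in C^4(X)$ such that $F$, $F'$ and $F''$ vanish at $x^*$. With $T=F'''(x^*)$, subspaces $Y_1,Y_2$ are built successively from $T[h_1,h_1,\cdot\,]$ and $T[h_1,h_2,\cdot\,]$ as in Sect. 2, and $Y_3$ is a complement of their sum. The assertion is that $h_1\in TM(x^*)$ whenever
$$\Psi_3u=P_1T[h_1,h_1,u]+P_2T[h_1,h_2,u]+P_3T[h_2,h_2,u]$$
is onto and vanishes at $h_1$ and $h_2$. This is false without further assumptions, so we do not extend our proof to that setting.

**Example 3.4** Define $F:\mathbb R^5\to\mathbb R^3$ by
$$F(x)=\big(x_1^2x_3-x_1x_2^2,\ \ x_1x_2x_4,\ \ x_2^2x_5+x_1x_3^2+x_1x_5^2+x_1^4\big),$$
and let $x^*=0$, $h_1=e_1$, $h_2=e_2$. Then
$$T[h_1,h_1,u]=(2u_3,0,0),\quad T[h_1,h_2,u]=(-2u_2,u_4,0),\quad T[h_2,h_2,u]=(-2u_1,0,2u_5).$$
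We may take the coordinate axes as $Y_1,Y_2,Y_3$. The operator $\Psi_3u=(2u_3,u_4,2u_5)$ is onto and vanishes at $h_1$ and $h_2$.

If $x_1>0$ and the first component of $F(x)$ vanishes, then $x_2^2=x_1x_3$. The third component then equals
$$x_1(x_3^2+x_3x_5+x_5^2)+x_1^4>0.$$
So $F$ has no zero with $x_1>0$, and $h_1\notin TM(0)$.

## 4 Application to degenerate optimization problems

Formula (3.6) also yields the multiplier rule stated in Bednarczuk and Tretyakov (2017, Theorem 4.3), where the proof is omitted.

**Theorem 4.1** *Let $F$ satisfy the assumptions of Theorem 3.1. Let $\varphi:X\to\mathbb R$ be of class $C^2$, and let $x^*$ be a local minimizer of $\varphi$ subject to $F(x)=0$. Then $\varphi'(x^*)+\Psi^*\lambda^*=0$ for some $\lambda^*\in Y^*$.*

*Proof* Let $z\in\operatorname{Ker}\Psi$. By (3.6), $G_t(z+u)=\Psi u+O(t^{\gamma/2})$ on the unit ball. Lemma 3.3 gives feasible points
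$$x_t^+=x^*+h(t)+rz+O(\tau).$$
Changing the signs of all the $h_i$ preserves (2.1) and (3.1). It replaces $\Psi$ by $(2P_0-I)\Psi$, which is onto and has the same kernel. So there are also feasible points
$$x_t^-=x^*-h(t)+rz+O(\tau).$$
For small $t$, minimality and Taylor's formula give
$$0\le\varphi(x_t^+)+\varphi(x_t^-)-2\varphi(x^*)=2r\langle\varphi'(x^*),z\rangle+O(\tau).$$
Since $\tau/r\to0$, we get $\langle\varphi'(x^*),z\rangle\ge0$. The same holds for $-z$, so $\varphi'(x^*)$ vanishes on $\operatorname{Ker}\Psi$. The formula $\langle\lambda^*,\Psi x\rangle=-\langle\varphi'(x^*),x\rangle$ therefore defines a linear functional on $Y$, which is bounded by the open mapping theorem. □

## 5 Conclusions

Under the kernel conditions (3.1), a modified 2-regular $C^3$ mapping becomes, after rescaling around $x_t$, a small $C^1$ perturbation of its factor operator. The tangency theorem, its error estimate and the multiplier rule all follow from this observation and the classical iteration for regular equations. Example 3.4 shows that a version for $p=3$ requires additional hypotheses.
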